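\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\C}{{\bf C}}
\newcommand{\D}{{\bf D}}
\newcommand{\F}{{\bf F}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\di}{d_{insdel}}

\begin{document}

\title{\bf Insdel Distances of Reordered Linear Codes with Erasure Threshold above One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that if a linear code recovers, with probability at least $\frac12$, from random erasures of rate $\frac12+\epsilon$, then a random ordering of its coordinates has insdel distance greater than $c\,d_H$ with probability at least $1-e^{-cd_H}$. Here $d_H$ is the minimum Hamming distance, and $c>0$ depends only on $\epsilon$. The bound holds over every finite field and is optimal up to the value of $c$. It applies to binary Reed-Muller codes, binary primitive narrow-sense BCH codes and full-length Reed-Solomon codes of rate at most $\frac12-\epsilon$. The erasure rate $\frac12$ cannot be lowered: for each $p<\frac12$ there are asymptotically good linear codes of rate below $\frac12$ which recover from random erasures of rate $p$ and have bounded insdel distance in every ordering.
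\end{abstract}

\section{Introduction}

The insdel distance $\di(\va,\vb)$ of two words in $\F_q^n$ is the least number of insertions and deletions turning one into the other. It equals $2(n-l)$, where $l$ is the maximum length of a common subsequence. A code corrects $t$ insertions and deletions exactly when its minimum insdel distance exceeds $2t$. A linear $[n,k]_q$ code $\C$ with minimum Hamming distance $d_H$ satisfies the direct bound and the half-Singleton bound \cite{AGFC,CGHL,Chen},
$$\di(\C)\le 2d_H,\qquad \di(\C)\le\max\{2(n-2k+2),2\}.$$
Binary linear codes of rate close to $\frac12$ which correct a constant fraction of insertions and deletions exist \cite{CGHL}. For efficient constructions of linear insertion-deletion codes we refer to \cite{CGHL,CST,CJLWZ}. These codes are either random or designed for the purpose.

For a given code, the insdel distance depends on the order of the coordinates. For a permutation $\pi$ of $[n]=\{1,\ldots,n\}$ put $\va^\pi=(a_{\pi(1)},\ldots,a_{\pi(n)})$ and $\C^\pi=\{\va^\pi:\va\in\C\}$. A cyclic code with a non-constant word has insdel distance $2$ in its cyclic order. Chen \cite{Chen} gave an ordering of the Reed-Muller code $RM(u,2u+3)$ with insdel distance polynomial in $u$, although its Hamming distance is exponential in $u$. In Problem 3 of \cite{Chen} he asked for good lower bounds for well-constructed binary linear codes. He also asked whether a given binary linear code can be ordered so that its Hamming distance yields a lower bound on its insdel distance.

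Most of the known lower bounds for reordered codes concern large fields. Beelen, Con, Gruica, Montanucci and Yaakobi \cite{BCGMY} proved that a full-length Reed-Solomon code has an ordering correcting $q/(10k)$ errors if $q\ge 10ek^3e^{6k}$. The closest work to ours is that of Liu, Tang and Zhou \cite{LTZ}. Let $\mu$ be the largest multiplicity of a symbol in a non-constant codeword. They proved that a random ordering has insdel distance at least $2d_H-(2e+o(1))\sqrt{n\mu}$, provided that $\mu=o(n)$ and $k\log q=o(\sqrt{n\mu})$. In that range their estimate is much sharper than ours, but the conditions force $q\to\infty$ and $k/n\to0$. Random puncturings of Reed-Solomon and algebraic-geometric codes approach the half-Singleton bound \cite{CGLZ,VHT}, but there the coordinates are drawn from a longer code. For binary Reed-Muller codes, lower bounds have been obtained for subcodes and puncturings of the first order code, see \cite{DA,VHT} and the references in \cite{VHT}.

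We answer Chen's question in terms of the erasure channel. For $E\subset[n]$ let $\C(E)$ be the subcode of the words whose support lies in $E$. Let $E_p$ contain each coordinate independently with probability $p$. Then
$$P_\C(p)=\Pr[\C(E_p)\neq0]$$
is the probability that erasures of rate $p$ cannot be decoded. It does not depend on the ordering. Our main result, Theorem 2.1, says that if $P_\C(\frac12+\epsilon)\le\frac12$, then
$$c\,d_H<\di(\C^\pi)\le 2d_H$$
for all but an $e^{-cd_H}$ fraction of the orderings, where $c$ is a fixed power of $\epsilon$. Nothing is assumed about the field, the symmetry of the code or the ratio $d_H/n$. In particular the conclusion holds for every binary linear code with $d_H\ge(1+\epsilon)k/2$ (Corollary 2.2).

In Section III we show that $\frac12$ is the exact threshold for such a statement, even among asymptotically good codes of rate below $\frac12$. Thus the unrestricted form of Chen's question has a negative answer. In Section IV we determine, up to a constant factor, the best insdel distance of binary Reed-Muller codes, binary primitive narrow-sense BCH codes and full-length Reed-Solomon codes of rate at most $\frac12-\epsilon$. For Reed-Muller codes of length $2^m$ and any rate below $\frac12$, which include Chen's example, we determine it up to a factor polynomial in $m$. Our orderings are not explicit, our constants are small, and we give no efficient decoder.

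The proof avoids a union bound over all pairs of codewords. A long common subsequence of $\va$ and $\vb$ gives a system of linear equations $a_i=b_j$. We replace these equations, one at a time, by the equations $a_i=0$ or $b_j=0$ of erasure decoding, and show that this raises the expected rank by at most $O(\sqrt n)$. This excludes the pairs which are far from constant on the shifted positions. The other pairs are excluded by a count of supports which does not depend on $q$. Rounding the shifted positions to $O(d_H)$ blocks prevents the loss of a factor $\log(n/d_H)$.

\section{Main results}

All codes are non-zero, and we write $d=d_H$. The generalized Hamming weight $d_r$ is the smallest support size of an $r$-dimensional subcode, so that $d=d_1<\cdots<d_k$. A set $Y\subset[n]$ is {\em spanning} if it contains an information set, that is, if only the zero codeword vanishes on $Y$. We speak of {\em coordinates} of $\C$ and {\em positions} of $\C^\pi$. Position $v$ carries coordinate $\pi(v)$.\\

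{\bf Theorem 2.1.} {\em There is an absolute constant $K$ with the following property. Let $0<\epsilon\le\frac14$ and $c=\epsilon^K$. Let $\C\subset\F_q^n$ be a linear code with $P_\C(\frac12+\epsilon)\le\frac12$. Then a uniformly random permutation $\pi$ satisfies
$$\Pr[\di(\C^\pi)\le c\,d_H]\le e^{-cd_H}.$$}

The conclusion remains true when $c$ is decreased. It is trivial when $cd_H<2$, since distinct words have insdel distance at least $2$.

We need five lemmas. The first two express the sharpness of the erasure threshold, which is due to Tillich and Z\'emor \cite{TZ}. We prove the form that we need by the method of Aldous \cite{Aldous}. Give each coordinate an independent exponential clock of rate $1$, and let $\tau$ be the first time at which the coordinates that have rung form a spanning set. Then $P_\C(e^{-s})=\Pr[\tau>s]$.\\

{\bf Lemma 2.1.} {\em We have $\E\tau\le\sum_{r=1}^k1/d_r$, and
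\begin{equation}\label{mgf}
\E\, e^{(\lambda-\lambda^2/d)\tau}\le e^{\lambda\E\tau}\qquad\text{for }|\lambda|\le d.
\end{equation}
If $\E\tau\le1$ and $0<x\le1$, then $\Pr[\tau\ge\E\tau+x]\le e^{-x^2d/8}$.}

\begin{proof}
Let $\tau_S$ be the time needed when the coordinates in $S$ are given at the start, and put $g(S)=\E\tau_S$. Suppose that the subcode vanishing on $S$ has dimension $r\ge1$. Its support has at least $d_r$ coordinates, and its dimension drops when any of them rings. Hence $g(S)\le\sum_{i\le r}1/d_i$, which gives the first assertion.

For $y\notin S$ put $\Delta_y=g(S)-g(S\cup\{y\})$. At the time $\tau_{S\cup\{y\}}$, the subcode vanishing on $S$ and on the coordinates that have rung has dimension at most one. Thus $0\le\Delta_y\le1/d$. If $S$ is not spanning, then $N=n-|S|\ge d$. Conditioning on the first ring outside $S$ gives $Ng(S)=1+\sum_yg(S\cup\{y\})$, that is, $\sum_y\Delta_y=1$.

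Put $\sigma=\lambda-\lambda^2/d\le d/4$. We prove $\E e^{\sigma\tau_S}\le e^{\lambda g(S)}$ by downward induction on $S$. For spanning $S$ both sides are $1$. Otherwise
$$\E e^{\sigma\tau_S}=\frac1{N-\sigma}\sum_{y\notin S}\E e^{\sigma\tau_{S\cup\{y\}}}\le\frac{e^{\lambda g(S)}}{N-\sigma}\sum_{y\notin S}e^{-\lambda\Delta_y}.$$
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the last sum is at most $N-\lambda+\lambda^2/d=N-\sigma$. This proves (\ref{mgf}). The tail bound follows from Markov's inequality with $\lambda=xd/4$.
\end{proof}

Call $Y\subset[n]$ {\em robust} if, after each of its elements is removed independently with probability $\epsilon/2$, the remaining set is spanning with probability at least $\frac12$.\\

{\bf Lemma 2.2.} {\em Suppose that $P_\C(\frac12+\epsilon)\le\frac12$ and $d\ge64/\epsilon^2$. Put $\delta=2e^{-\epsilon^2d/128}$. Let $Y$ be a uniformly random subset of $[n]$ of a prescribed size. If $|Y|\ge(1-\epsilon)n/2$, then $Y$ is spanning with probability at least $1-\delta$. If $|Y|\ge n/2$, then $Y$ is robust with probability at least $1-4\delta$.}

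\begin{proof}
Put $s_1=-\ln(\frac12+\epsilon)$ and $s_2=-\ln\frac{1+\epsilon}2$, so that $s_1+\epsilon/2\le s_2<1$. We know that $\Pr[\tau\le s_1]\ge\frac12$. Taking $\lambda=-\sqrt d$ in (\ref{mgf}) gives $\frac12e^{-(\sqrt d+1)s_1}\le e^{-\sqrt d\,\E\tau}$. Hence
$$\E\tau\le s_1+2/\sqrt d\le s_2-\epsilon/4,$$
and Lemma 2.1 gives $P_\C(\frac{1+\epsilon}2)\le\delta/2$. At this erasure rate, at most $\lceil(1-\epsilon)n/2\rceil$ coordinates survive with probability at least $\frac12$, by the usual bound on the binomial median. The probability that a uniformly random set is spanning does not decrease with its size. The first assertion follows.

Now let $|Y|\ge n/2$ and remove each element with probability $\epsilon/2$. By Hoeffding's inequality, more than $\epsilon|Y|$ elements are removed with probability at most $e^{-\epsilon^2n/4}\le\delta$. Given its size, the remaining set is uniform. So it fails to be spanning with probability at most $2\delta$, and Markov's inequality gives the second assertion.
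\end{proof}

The next lemma is in the spirit of Karger's bound on the number of small cuts \cite{Karger} and its analogue for codes \cite{KPS}. Weight distributions were bounded from erasure performance by Samorodnitsky \cite{Sam}. We count supports rather than words, in order to get a bound independent of $q$. Put $Q=512/\epsilon$.\\

{\bf Lemma 2.3.} {\em Let $Y$ be robust and let $w\ge1$ be an integer. At most $Q^w$ sets of size at most $w$ have the form $\{y\in Y:a_y\ne\alpha\}$ with $\va\in\C$ and $\alpha\in\F_q$.}

\begin{proof}
These sets are the supports of the words of the code $\D\subset\F_q^Y$ spanned by the projection of $\C$ to $Y$ and the all-one word. Let $E'$ contain each element of $Y$ independently with probability $\epsilon/2$. Obtain $E$ from $E'$ by tossing a fair coin for each element, to keep it or discard it. If $Y\setminus E'$ is spanning, then for each $\alpha$ at most one $\va\in\C$ equals $\alpha$ throughout $Y\setminus E'$. Hence $\dim\D(E')\le1$ with probability at least $\frac12$.

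Fix such an $E'$ and one of our sets $S$. Start with $G=E'\cup S$, so that $\dim\D(G)\le w+1$. While $supp(\D(G))\setminus S$ has an element whose coin has not been examined, examine that coin, and remove the element from $G$ if it is discarded. Each removal lowers $\dim\D(G)$, so there are at most $w+1$ removals. The coins are fair, so the expected number of examined elements which are kept is also at most $w+1$. With probability at least $\frac12$ this number is at most $2w+2$. When the process stops, $supp(\D(G))$ consists of elements of $S$ and examined elements which were kept, and $E\cup S\subset G$. Therefore
$$\Pr\big[|supp(\D(E\cup S))|\le3w+2\big]\ge\tfrac14.$$
This event is independent of the event $S\subset E$, which has probability at least $(\epsilon/4)^w$. As $S$ is the support of a word of $\D$, we get
$$\Pr\big[S\subset supp(\D(E))\text{ and }|supp(\D(E))|\le3w+2\big]\ge\tfrac14(\epsilon/4)^w.$$
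For any outcome $E$, the last event holds for at most $2^{3w+2}$ sets $S$. Summing over $S$, the number of sets is at most $16(32/\epsilon)^w\le Q^w$.
\end{proof}

We now compare shifted equations with erasure equations. For a position $v$ define the random linear functionals
$$A_v(\va,\vb)=a_{\pi(v)},\qquad B_v(\va,\vb)=b_{\pi(v)}$$
on $\C\times\C$. A {\em form} is a linear combination of the symbols $A_v,B_v$ with fixed coefficients. For a set $\mathcal E$ of forms, let $\nu(\mathcal E)$ be the expected dimension of their common kernel in $\C\times\C$. Fix distinct positions $z_1,\ldots,z_T$, and put
$$\mathcal P_s=\{A_{z_i},B_{z_i}:i\le s\},\qquad\bar\nu(\mathcal E)=\frac1T\sum_{s=0}^{T-1}\nu(\mathcal E\cup\mathcal P_s).$$
Clearly
\begin{equation}\label{pins}
\nu(\mathcal E)-2(T-1)\le\bar\nu(\mathcal E)\le\nu(\mathcal E).
\end{equation}
Fixing a random number of variables in this way is the pinning technique of \cite{Montanari}, which was applied to random linear systems in \cite{ACGM}.\\

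{\bf Lemma 2.4.} {\em Let $v,z_1,\ldots,z_T$ be distinct positions, none of which occurs in $\mathcal E$ or in the form $\phi$. Then
$$\bar\nu(\mathcal E\cup\{A_v-\phi\})\le\bar\nu(\mathcal E\cup\{A_v\})+\frac1T.$$
The same holds with $B_v$ in place of $A_v$.}

\begin{proof}
Let $L_s$ be the span of the functionals in $\mathcal E\cup\mathcal P_s$. Adjoining $A_v-\phi$ leaves a larger kernel than adjoining $A_v$ only if $A_v-\phi\in L_s$ and $A_v\notin L_s$. In that case the dimensions differ by one, and
$$\phi\notin L_s,\qquad\phi\in L_s+\langle A_v,B_v\rangle.$$
Exchanging $\pi(v)$ and $\pi(z_{s+1})$ preserves the distribution of $\pi$ and changes neither $L_s$ nor $\phi$. So the displayed event has probability $\Pr[\phi\in L_{s+1}\setminus L_s]$. The events $\phi\in L_{s+1}\setminus L_s$ are disjoint for different $s$, so these probabilities have sum at most $1$.
\end{proof}

Until the end of the proof of Theorem 2.1 we assume $P_\C(\frac12+\epsilon)\le\frac12$ and use the parameters
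$$\beta=\frac{\epsilon^2}{1000},\quad\eta=10^{-7}(8Q^2)^{-24},\quad\kappa=\frac{\epsilon\eta}{21},\quad\zeta=\frac{\kappa^4}{2^{14}},\quad\rho=\frac{\zeta^2}{16},\quad t=\lfloor\rho d\rfloor.$$
Each of the first five is an absolute constant times a power of $\epsilon$, and $\rho\le\eta^2\le\beta\eta/16$. We say that $d$ is {\em large} if $d\ge\epsilon^{-K_0}$ for a sufficiently big absolute constant $K_0$. Note that $n\ge d$.

An {\em alignment} is an increasing bijection $f:I\to J$ between two subsets of $[n]$ of size $n-t$. There are $\binom nt^2$ alignments. A pair $(\va,\vb)\in\C\times\C$ {\em fits} $f$ if
\begin{equation}\label{fit}
a_{\pi(i)}=b_{\pi(f(i))}\qquad\text{for all }i\in I.
\end{equation}
Thus $\di(\va^\pi,\vb^\pi)\le2t$ if and only if $(\va,\vb)$ fits some alignment.

Let $F$ be the set of fixed points of $f$, and call $W=[n]\setminus F$ the {\em window} of $f$. The pairs $(i,f(i))$ with $i\in I\setminus F$ are its {\em arcs}. There are $|W|-t$ arcs. Since $f$ is increasing, they form disjoint directed paths in $W$, as in \cite{CGLZ,LTZ}. Each maximal interval of $W$ contains a position outside $I$. Indeed, otherwise $f$ would map this interval increasingly into itself and would fix it pointwise. Hence $W$ is a union of at most $t$ intervals.

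A pair which fits $f$ is {\em light} if there is an $\alpha\in\F_q$ such that $a_{\pi(i)}\ne\alpha$ for at most $\eta n$ positions $i\in I\setminus F$. Otherwise it is {\em heavy}.\\

{\bf Lemma 2.5.} {\em Let $d$ be large. The probability that some alignment with $|W|\ge n/2$ is fitted by a heavy pair is at most $(42/\epsilon)e^{-\zeta n}$.}

\begin{proof}
Fix such an alignment $f$. Cover $I\setminus F$ by subsets $G_1,\ldots,G_N$ of size $\lceil\epsilon n/20\rceil$, where $N\le21/\epsilon$. Suppose that for every $j$ the word $\va^\pi$ differs from some constant $\alpha_j$ in at most $\kappa n$ positions of $G_1\cup G_j$. Since $|G_1|>2\kappa n$, all the $\alpha_j$ are equal. Since $N\kappa\le\eta$, the pair is then light. So for each heavy pair one of the sets $R=G_1\cup G_j$ satisfies
\begin{equation}\label{spread}
|\{y\in\pi(R):a_y\ne\alpha\}|>\kappa n\qquad\text{for all }\alpha\in\F_q.
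\end{equation}
Fix one of these sets $R$. We have $\epsilon n/20\le|R|\le\epsilon n/8$. Set aside the at most $\epsilon n/4$ arcs with an end in $R$. Let $V\subset\C\times\C$ be the solution space of the other equations in (\ref{fit}).

We first bound $\E\dim V$. Put $s_0=\lceil(1-\epsilon)n/2\rceil$. The number $n'$ of remaining arcs satisfies
$$n'\ge\frac n2-t-\frac{\epsilon n}4\ge s_0,\qquad n'+|F|\ge n-t-\frac{\epsilon n}4\ge2s_0.$$
Take $T=\lceil\sqrt n\rceil$ and choose $z_1,\ldots,z_T$ in $R$. Consider a maximal path $v_0\to v_1\to\cdots\to v_r$ of remaining arcs, and any $0\le x\le r$. The position $v_0$ occurs only in the form $A_{v_0}-B_{v_1}$, so Lemma 2.4 applies to the replacement of this form by $A_{v_0}$. After this replacement $v_1$ occurs only in $A_{v_1}-B_{v_2}$, and we can continue. In this way we replace the forms of the first $x$ arcs by $A_{v_0},\ldots,A_{v_{x-1}}$. Working from the other end, we replace the forms of the other arcs by $B_{v_r},\ldots,B_{v_{x+1}}$. Do this on all the paths, with the numbers $x$ chosen to have sum $s_0$. Each replacement lowers $\bar\nu$ by at most $1/T$.

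The final system is
$$A_v=0\ \ (v\in Z_a),\qquad B_v=0\ \ (v\in Z_b),\qquad A_v=B_v\ \ (v\in F),$$
where $Z_a,Z_b,F$ are fixed disjoint sets with $|Z_a|=s_0$ and $|Z_b\cup F|\ge s_0$. By Lemma 2.2, both $\pi(Z_a)$ and $\pi(Z_b\cup F)$ are spanning with probability at least $1-2\delta$. In that case the system forces first $\va=0$ and then $\vb=0$. With (\ref{pins}) we obtain
$$\E\dim V\le4\delta n+\frac nT+2(T-1)\le4\delta n+3\sqrt n\le\frac{\kappa^2n}{16}.$$
Exchanging two values of $\pi$ changes at most four equations, and so it changes $\dim V$ by at most $4$. Azuma's inequality, applied to the martingale which reveals $\pi(1),\ldots,\pi(n)$, gives
\begin{equation}\label{azuma}
\Pr[\dim V>\kappa^2n/8]\le\exp\Big(-\frac{(\kappa^2n/16)^2}{32n}\Big)=e^{-2\zeta n}.
\end{equation}

Next we use the arcs which were set aside, exposing one equation at a time as in \cite{CGLZ,VHT}. Condition on the values of $\pi$ outside $R$. They determine $V$ and $\pi(R)$, and hence which pairs satisfy (\ref{spread}). Assume that $\dim V\le\kappa^2n/8$. Order $R$ so that $f(i)$ precedes $i$ whenever both lie in $R$. For the first $h=\lceil\kappa n/2\rceil$ positions $i$ in this order, reveal $\pi(i)$ and impose the equation $a_{\pi(i)}=b_{\pi(f(i))}$. This gives spaces $V=V_0\supset V_1\supset\cdots\supset V_h$.

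Call step $s$ successful if $V_s\ne V_{s-1}$, or if no pair in $V_{s-1}$ satisfies (\ref{spread}). Suppose that $(\va,\vb)\in V_{s-1}$ satisfies (\ref{spread}), and let $i$ be the position of step $s$. The value $b_{\pi(f(i))}$ is already known, and $\va$ differs from it at more than $\kappa n/2$ unused coordinates of $\pi(R)$. So, given the past, each step is successful with probability at least $\kappa/2$. By Chernoff's bound there are more than $\kappa^2n/8$ successful steps, except with probability at most $e^{-\kappa^2n/32}\le e^{-2\zeta n}$. The dimension cannot drop that many times, so then no pair in $V_h$ satisfies (\ref{spread}).

Every pair which fits $f$ lies in $V_h$. Together with (\ref{azuma}), the probability that such a pair satisfies (\ref{spread}) is at most $2e^{-2\zeta n}$. There are at most $21/\epsilon$ choices of $R$, and the number of alignments is at most $(e/\rho)^{2\rho n}\le e^{4\sqrt\rho\,n}=e^{\zeta n}$. The lemma follows.
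\end{proof}

\begin{proof}[Proof of Theorem 2.1]
Let $d$ be large. Divide the positions into $M=\lfloor\beta d\rfloor$ intervals of length at most $2n/M$, which we call blocks. By Lemma 2.2, except with probability at most $5\delta2^M\le10e^{-\beta d}$, every union $U$ of blocks has the following two properties.

(i) If $|U|\le(1+\epsilon)n/2$, then $\pi([n]\setminus U)$ is spanning.

(ii) If $|U|\ge n/2$, then $\pi(U)$ is robust.

Assume this, and suppose that a pair with $\va\ne\vb$ fits an alignment $f$. Let $U$ be the union of the blocks which meet its window $W$. Let $U_0$ be the union of the blocks which meet both $W$ and $F$. Since $W$ consists of at most $t$ intervals,
$$U\setminus U_0\subset W\subset U,\qquad|U_0|\le\frac{4tn}M\le\frac{8\rho n}\beta\le\frac{\eta n}2.$$
The non-zero codeword $\va-\vb$ vanishes on $\pi([n]\setminus U)$. By (i) we have $|U|>(1+\epsilon)n/2$. Hence $|W|\ge n/2$, and $\pi(U)$ is robust by (ii). Lemma 2.5 now covers the case of a heavy pair.

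Suppose that the pair is light, with the constant $\alpha$. Put
$$Z=\{v\in U:a_{\pi(v)}\ne\alpha\text{ or }b_{\pi(v)}\ne\alpha\},\qquad w=|Z|.$$
The set $\pi(Z)$ contains the support of $\va-\vb$. From this and (\ref{fit}),
$$d\le w\le2\eta n+2t+|U_0|\le3\eta n.$$
Let $v\in(Z\setminus U_0)\cap I\cap J$. If $a_{\pi(v)}\ne\alpha$ then $f(v)\in Z$, and if $b_{\pi(v)}\ne\alpha$ then $f^{-1}(v)\in Z$. So $v$ lies on an arc with both ends in $Z$. If $|Z\cap U_0|<w/2$, there are at least $w/2-2t\ge w/4$ such positions $v$. A path with $l\ge2$ vertices contains at least $l/3$ vertex-disjoint arcs. Therefore one of the following holds.

(A) $|Z\cap U_0|\ge w/2$.

(B) $Z$ contains $j=\lceil w/12\rceil$ vertex-disjoint arcs of $f$.

We bound the probability that such a set $Z$ exists. Fix $w$ with $d\le w\le3\eta n$, and unions of blocks $U_0\subset U$ with $|U|\ge n/2$ and $|U_0|\le\eta n/2$. There are at most $4^M\le2^w$ choices of $(U,U_0)$. Condition on a robust value of $Y=\pi(U)$. The set $\pi(Z)$ is a union of two sets of the kind counted in Lemma 2.3. So it belongs to a list of at most $Q^{2w}$ sets of size $w$, and this list depends only on $Y$. The preimage under $\pi$ of each set in the list is a uniformly random $w$-subset of $U$.

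Such a subset satisfies (A) with probability at most $2^w(|U_0|/|U|)^{w/2}\le(4\eta)^{w/2}$. For a fixed alignment, it satisfies (B) with probability at most
$$\binom nj\Big(\frac{2w}n\Big)^{2j}\le\Big(\frac{48ew}n\Big)^j\le\Big(\frac{48ew}n\Big)^{w/12}.$$
Since $t\le w/48$, there are at most $(en/t)^{2t}\le(48en/w)^{w/24}$ alignments. So (B) holds for some alignment with probability at most
$$\Big(\frac{(48e)^3w}n\Big)^{w/24}\le(10^7\eta)^{w/24}=(8Q^2)^{-w}.$$
The bound for (A) is also at most $(8Q^2)^{-w}$. The light pairs therefore contribute a probability of at most
$$\sum_{w\ge d}2^w\cdot Q^{2w}\cdot2(8Q^2)^{-w}\le3\cdot4^{-d}.$$

For large $d$ we have proved
$$\Pr[\di(\C^\pi)\le2t]\le10e^{-\beta d}+\frac{42}\epsilon e^{-\zeta n}+3\cdot4^{-d}\le e^{-\rho d}.$$
Outside this event $\di(\C^\pi)\ge2t+2>\rho d$. Choose an absolute $K\ge K_0$ such that $\epsilon^K\le\rho$ for all $\epsilon\le\frac14$. This proves the theorem for large $d$. For the other $d$ we have $cd<1$, and the theorem is trivial.
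\end{proof}

The hypothesis of Theorem 2.1 can be replaced by conditions on the classical parameters of the code.\\

{\bf Corollary 2.1.} {\em Let $0<\epsilon\le\frac14$. If a linear $[n,k]_q$ code satisfies
$$\sum_{r=1}^k\frac1{d_r}\le\ln2-\epsilon,$$
then the conclusion of Theorem 2.1 holds with $c=\epsilon^{K_1}$, where $K_1$ is an absolute constant.}

\begin{proof}
We have $-\ln(\frac12+\frac\epsilon4)\ge\ln2-\frac\epsilon2$. By Lemma 2.1, $P_\C(\frac12+\frac\epsilon4)\le e^{-\epsilon^2d/32}$. If $d\ge32/\epsilon^2$, apply Theorem 2.1 with $\epsilon/4$. Otherwise $cd<2$, provided that $K_1$ is big enough.
\end{proof}

{\bf Corollary 2.2.} {\em Let $0<\epsilon\le\frac14$. If a linear $[n,k]_q$ code satisfies
$$d_H\ge(1+\epsilon)\Big(1-\frac1q\Big)k,$$
then the conclusion of Theorem 2.1 holds with $c=\epsilon^{K_2}$, where $K_2$ is an absolute constant.}

\begin{proof}
Put $r_0=\lceil\log_2(4/\epsilon)\rceil$. As above we may assume $d\ge10r_0/\epsilon$. If $k\ge r_0$, the Griesmer bound gives
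$$d_{r_0}\ge\frac{qd}{q-1}(1-q^{-r_0})\ge(1+\epsilon)\Big(1-\frac\epsilon4\Big)k\ge\Big(1+\frac\epsilon2\Big)k,$$
and $d_r\ge d_{r_0}+r-r_0$ for $r\ge r_0$. Whether or not $k\ge r_0$, it follows that
$$\sum_{r=1}^k\frac1{d_r}\le\frac{r_0}d+\ln\Big(1+\frac1{1+\epsilon/2}\Big)\le\frac\epsilon{10}+\ln2-\frac\epsilon5.$$
Apply Corollary 2.1 with $\epsilon/10$.
\end{proof}

\section{Discussion on coordinate-orderings}

In this section we construct good codes for which every ordering is bad. The tool is the following extension of Chen's partial sum argument \cite[Theorem 2.1]{Chen} to several intervals.\\

{\bf Proposition 3.1.} {\em Let $\C\subset\F_q^n$ be a linear code and let $W\subset[n]$ be a union of $t$ disjoint intervals. If $\dim\C(W)>\dim\C^\perp(W)$, then $\di(\C)\le2t$.}

\begin{proof}
For ${\bf x}\in\C(W)$ define $\Sigma{\bf x}\in\F_q^W$ by $(\Sigma{\bf x})_i=-(x_{i_0}+\cdots+x_i)$, where $i_0$ is the first position of the interval containing $i$. The projection of $\C$ to $W$ has codimension $\dim\C^\perp(W)$ in $\F_q^W$. Since $\Sigma$ is linear, there are a non-zero ${\bf x}\in\C(W)$ and an $\va\in\C$ which equals $\Sigma{\bf x}$ on $W$. Then $a_i=a_{i+1}+x_{i+1}$ whenever $i$ and $i+1$ lie in the same interval. Delete the last position of each interval from $\va$, and the first position of each interval from $\va+{\bf x}$. The resulting words are equal.
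\end{proof}

{\bf Theorem 3.1.} {\em For every prime power $q$ and every $0<p<\frac12$ there are constants $\gamma>0$ and $t$, and linear $[n,k]_q$ codes $\C$ with $n\to\infty$, such that

1) $P_\C(p)\to0$;

2) $k\ge pn$, and $d_r\ge2r+\gamma n$ for all $1\le r\le k$;

3) $\di(\C^\pi)\le2t$ for every permutation $\pi$.\\
In particular these codes are asymptotically good and have rate at most $(1-\gamma)/2$.}

\begin{proof}
Choose rational numbers with $p<p_1<p_2<R<\frac12$, and an integer $L$ with $R+2/L<\frac12$. Choose $M$ such that $t=p_2M$ is an integer and $(t-L)/M>p_1$. Let $n=LN$, where $N\to\infty$ through values for which $Rn$, $n/M$ and $p_1^LN$ are integers.

Let ${\bf B}\subset\F_q^N$ be the kernel of a uniformly random $p_1^LN\times N$ matrix. For a fixed set $E$ we have $\Pr[{\bf B}(E)\ne0]\le q^{|E|-p_1^LN}$. By a union bound over small sets and by Markov's inequality, we can fix ${\bf B}$ with $d_H({\bf B})=\Omega(N)$ and $P_{\bf B}(p^L)\to0$. Let $\D\subset\F_q^n$ consist of the $L$-fold repetitions $({\bf u},\ldots,{\bf u})$ with ${\bf u}\in\F_q^N$, and let $\D_0$ consist of those with ${\bf u}\in{\bf B}$. Let $G$ be a uniformly random $Rn\times n$ matrix, and let $\C$ be the sum of $\D_0$ and the row space of $G$. For $S\subset[n]$ put
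$$j(S)=\dim\{{\bf y}:{\bf y}G\in\D+\F_q^S\},$$
where $\F_q^S$ is the space of the words supported in $S$. Then
\begin{equation}\label{short}
\dim\C(S)\le\dim\D_0(S)+j(S)\le|S|/L+j(S).
\end{equation}

We have $\Pr[j(S)>0]\le q^{Rn+N+|S|-n}\le q^{|S|-n/2-N}$. There are at most $2^{0.3n}$ sets of size at most $n/20$, and $|E_p|\le n/2$ with probability $1-o(1)$. Hence with probability $1-o(1)$ the matrix $G$ has the following property.

(a) $j(S)=0$ whenever $|S|\le n/20$, and $j(E_p)=0$ with probability $1-o(1)$ over $E_p$.

The space $\F_q^a$ has at most $4q^{i(a-i)}$ subspaces of dimension $i$. Each lies in the left kernel of a uniformly random $a\times b$ matrix with probability $q^{-ib}$. So, for an integer $x\ge1$, this kernel has dimension at least $\max\{0,a-b\}+x$ with probability at most $4q^{-x^2}$. Take $x=\lceil2\sqrt n\rceil$ and a union bound over the subsets of $[n]$. With probability $1-o(1)$ we get two more properties.

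(b) $j(S)\le\max\{0,Rn+N+|S|-n\}+2\sqrt n\le(R+1/L)|S|+2\sqrt n$ for every $S$.

(c) Every $p_2n$ columns of $G$ have rank at least $p_2n-2\sqrt n$.

Fix $G$ satisfying (a), (b) and (c). The space $\D_0(S)$ is isomorphic to ${\bf B}(S^*)$, where $S^*$ is the set of the $i\in[N]$ all of whose $L$ copies lie in $S$. By (a) and (\ref{short}) we have $P_\C(p)\le P_{\bf B}(p^L)+o(1)$ and $d_H(\C)=\Omega(n)$. Also $k\ge Rn$, since $j(\emptyset)=0$. By (b) and (\ref{short}) we have $r\le(R+2/L)d_r+2\sqrt n$. Thus
$$d_r-2r\ge(1-2R-4/L)\,d_H(\C)-4\sqrt n=\Omega(n).$$
This proves 1) and 2).

Let $\pi$ be any permutation. Cut the positions into $M$ equal intervals, and let $W$ be the union of $t$ of them, chosen uniformly at random. The $L$ copies of an index $i$ meet at most $L$ intervals, so they all lie in $\pi(W)$ with probability at least $((t-L)/M)^L$. Hence for some choice of $W$,
$$\dim\C^\pi(W)\ge\Big(\Big(\frac{t-L}M\Big)^L-p_1^L\Big)N=\Omega(n).$$
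On the other hand $|W|=p_2n$, so $\dim(\C^\pi)^\perp(W)\le2\sqrt n$ by (c). For large $n$, Proposition 3.1 gives 3).
\end{proof}

Theorem 3.1 also bears on the quantity $\min_r\max\{2(d_r-2r+2),2\}$ of \cite[Corollary 2.4]{Chen}, whose tightness is part of Problem 1 there. For our codes this quantity is linear in $n$, while the insdel distance is bounded in every ordering.

We remark that the same quantity is not an upper bound for all codes, contrary to the statement of that corollary. The reason is that positions outside the support of a subcode affect its insdel distance. Insert a zero between each two consecutive coordinates of the binary $[7,4,3]$ Hamming code. The resulting $[13,4]$ code has $d_4=7$, so the quantity equals $2$. After one deletion from each of two words, matched positions differ by at most one, so a symbol $1$ can be matched only at its own position. Two distinct codewords would then have at least three unmatched symbols between them, although only two symbols were deleted. Hence $\di\ge4$. We make no use of that corollary.

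\section{Insdel distances of Reed-Muller, BCH and algebraic-geometric codes}

The binary Reed-Muller code $RM(u,m)$ has length $2^m$, dimension $\sum_{i\le u}\binom mi$ and Hamming distance $2^{m-u}$. We use the following theorem of Kudekar, Kumar, Mondelli, Pfister, \c{S}a\c{s}o\u{g}lu and Urbanke \cite[Section V]{KKMPSU}. For each $0<R<1$ there are Reed-Muller codes $\C_m$ of length $2^m$, with rates tending to $R$, such that $P_{\C_m}(p)\to0$ for every $p<1-R$. The same holds for extended binary primitive narrow-sense BCH codes.\\

{\bf Theorem 4.1.} {\em For each $0<\epsilon\le\frac14$ there is a $c>0$ with the following property. If $\C$ is a binary Reed-Muller code or a binary primitive narrow-sense BCH code of rate at most $\frac12-\epsilon$, then
$$c\,d_H<\di(\C^\pi)\le2d_H$$
for all but at most an $e^{-cd_H}$ fraction of the permutations $\pi$.}

\begin{proof}
Take the codes $\C_m$ above with $R=\frac12-\frac\epsilon2$, and let $p=\frac12+\frac\epsilon4$. In the BCH case puncture the extension coordinate. This multiplies $P_{\C_m}(p)$ by at most $1/p$. In each family the codes of a given length are nested. So for large $m$ we have $\C\subset\C_m$ and $P_\C(p)\le P_{\C_m}(p)\le\frac12$, and Theorem 2.1 applies. The finitely many shorter codes are covered by decreasing $c$.
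\end{proof}

Chen's codes $RM(u,2u+3)$ have rates tending to $\frac12$. We can treat them because the constant in Theorem 2.1 is a power of $\epsilon$. Note that $RM(u,m)$ has rate below $\frac12$ exactly when $m\ge2u+2$. For $m\le2u+1$ the half-Singleton bound gives $\di\le4$ in every ordering.\\

{\bf Theorem 4.2.} {\em For all sufficiently large $m$ and all $u$ with $m\ge2u+2$, the code $RM(u,m)$ has insdel distance greater than $2^{m-u}/m^K$ for all but at most an $\exp(-2^{m-u}/m^K)$ fraction of its orderings.}

\begin{proof}
By nestedness and Theorem 2.1, it suffices to prove $P_\C(\frac12+\frac1m)\to0$ for $\C=RM(u,m)$ with $u=\lfloor m/2\rfloor-1$. Its rate is $\frac12-\Delta$, where $\Delta=\Theta(m^{-1/2})$. We pass from bit to block erasures through generalized Hamming weights, following the idea of Pfister, Sprumont and Z\'emor \cite{PSZ}. For finer finite-length estimates, which we do not need, see \cite{Scaling}.

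Let $h(p)$ be the probability that a given coordinate cannot be recovered from the others, when these are erased with probability $p$. We use three facts from \cite[Sections II and V]{KKMPSU}. First, $h$ is increasing and $\int_0^1h=\frac12-\Delta$. Second, the expected support size of $\C(E_p)$ is $2^mph(p)$. Third, as a consequence of the theorem of Bourgain and Kalai \cite{BK}, for large $m$ we have $h'\ge\Lambda h(1-h)$ on $[\frac14,\frac34]$, where $\Lambda$ is a positive absolute constant times $m\ln m$.

The third fact says that $\ln\frac h{1-h}$ has slope at least $\Lambda$. If $h(\frac12+\frac{3\Delta}4)\ge\frac12$, then $h\ge1-e^{-\Lambda\Delta/8}$ on $[\frac12+\frac{7\Delta}8,1]$, which contradicts the first fact for large $m$. Hence at $p_0=\frac12+\frac\Delta2$ we have
$$h(p_0)\le e^{-\Lambda\Delta/4}=e^{-\Omega(\sqrt m\ln m)}.$$
Put $j_0=\lceil\sqrt{6m\ln m}\rceil$. By the second fact, with probability $1-o(1)$ the subcode $\D=\C(E_{p_0})$ has support size at most $2^{m-j_0}$.

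Let $k_j=\dim RM(u-j,m-j)$ for $0\le j\le u$. By Wei's formula \cite{Wei}, $d_{k_j}(\C)=2^{m-j}$. So such a subcode $\D$ has dimension at most $k_{j_0}$. For $j\ge j_0$, Hoeffding's inequality gives $k_j/2^{m-j}\le e^{-j^2/(2m)}\le m^{-3}$. Therefore
$$\sum_{r\le\dim\D}\frac1{d_r(\D)}\le\sum_{r\le k_{j_0}}\frac1{d_r(\C)}\le\sum_{j=j_0}^u\frac{k_j}{2^{m-j-1}}\le\frac2{m^2}.$$
Lemma 2.1 and Markov's inequality give $P_\D(e^{-1/m})\le2/m$, which is trivially true if $\D=0$. Intersecting $E_{p_0}$ with an independent erasure pattern of rate $e^{-1/m}$, we get $P_\C(p_0e^{-1/m})\to0$. Finally $p_0e^{-1/m}\ge\frac12+\frac1m$ for large $m$.
\end{proof}

An algebraic-geometric code from a curve of genus $g$ and a divisor of degree less than $n$ satisfies $d_H\ge n-k+1-g$. MDS codes satisfy this inequality with $g=0$.\\

{\bf Proposition 4.1.} {\em Let $0<\epsilon\le\frac14$ and $c=\epsilon^{K_2+1}$. Let $\C$ be a linear $[n,k]_q$ code with $d_H\ge n-k+1-g$ and $2k+g\le(1-\epsilon)n$. Then $\di(\C^\pi)>cn$ for all but at most an $e^{-cn}$ fraction of the permutations $\pi$.}

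\begin{proof}
We have $d_H\ge k+\epsilon n$. So $d_H\ge(1+\epsilon)k$ and $d_H\ge\epsilon n$, and the claim follows from Corollary 2.2.
\end{proof}

Thus sufficiently long full-length Reed-Solomon codes and Hermitian codes of any fixed rate below $\frac12$ correct a constant fraction of insertions and deletions in almost every ordering. An MDS code of rate $\frac12-\epsilon$ has $d_H>n/2$ and, by the half-Singleton bound, $\di\le4\epsilon n+4$. So the constant of Theorem 2.1 must tend to zero at least linearly in $\epsilon$.

\section{Conclusion and open problems}

We have proved that a linear code which recovers from random erasures of rate $\frac12+\epsilon$ can be ordered so as to attain the direct bound $2d_H$, up to a factor depending only on $\epsilon$. No erasure rate below $\frac12$ has this property. The following problems remain.

1) What is the best dependence of $c$ on $\epsilon$ in Theorem 2.1? Our exponent $K$ is large, and we have not tried to reduce it.

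2) Can orderings as in Theorem 4.1 be given explicitly? Can the reordered codes be decoded in polynomial time from $\Omega(d_H)$ insertions and deletions?

3) Is a factor growing with $m$ necessary in Theorem 4.2 when $m=2u+2$?

\end{document}
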